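# Hidden Couplings: A Square-Root Lower Bound for Dynamic MCMC Sampling from Discrete Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractive coupling proves that the Gibbs sampler of a Markov random field (MRF) mixes rapidly. Feng, He, Sun and Yin showed that it also gives a fast *dynamic* sampler, if it contracts a Lipschitz potential that dominates the Hamming distance. The mixing proof needs the coupling only to exist, whereas the dynamic sampler executes it. We show that existence is not enough, assuming that discrete logarithms are hard.

For every $\varepsilon>0$ we construct MRFs on $n$ variables, whose maximum degree and number of spins depend only on $\varepsilon$, such that:

- the mixing condition of Feng, He, Sun and Yin holds with decay rate at least $n^{-\varepsilon}$ and Lipschitz constant at most $n^{\varepsilon}$, so their algorithm takes time $n^{O(\varepsilon)}$ per update when it is given the coupling;
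- under the discrete logarithm assumption, every polynomial-time algorithm that is given only the MRF, and samples within error $n^{-\varepsilon}$, must change $n^{1/2-\varepsilon}$ spins in expectation when a single weight is doubled.

The exponent $1/2$ is optimal for the number of changed spins. At decay rate $\beta$, such an update can always be handled with $O(\sqrt{n/\beta})$ changes, in time polynomial in the input length and $1/\beta$, without access to any coupling.

## 1 Introduction

A Markov random field on a graph $G=(V,E)$ assigns a nonnegative function to every vertex and edge. It defines the Gibbs distribution

$$\mu(\sigma)\propto\prod_{v\in V}\phi_v(\sigma_v)\prod_{\{u,v\}\in E}\phi_{uv}(\sigma_u,\sigma_v).$$

In dynamic sampling, introduced by Feng, Vishnoi and Yin [12], these functions change one at a time, and a sample from $\mu$ must be kept up to date.

Feng, He, Sun and Yin [11] connected this problem to the coupling method. Suppose that a local coupling of the Gibbs sampler contracts, at rate $\beta$, a $K$-Lipschitz potential that is at least $1/C$ times the Hamming distance. Their algorithm stores a run of the chain and uses the coupling to edit that run after each update. On graphs of maximum degree $\Delta$ the expected cost is $\tilde O(\Delta^2CK/\beta^2)$.

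This gives the coupling a new role. A static sampler runs correctly whether or not anyone has found the coupling that proves it correct. The algorithm of [11] calls the coupling as an oracle. A natural improvement would be an algorithm that reads only the MRF and is fast whenever a good coupling exists. The conclusion of [11] raises a broader question, whether the existence of a coupling with small discrepancy between the old and new Gibbs distributions can be turned into a dynamic sampler.

Later work gives reasons for optimism. Feng, Guo and Yin [10] obtain a dynamic sampler from strong spatial mixing that outpaces the growth of the graph. Liu, Wang and Yin [15] obtain one for sufficiently soft constraints. Most recently, Liu, Wang, Yin and Zhou [16] showed that constant coupling independence and a constant marginal lower bound suffice for exact *local* sampling, by an algorithm that never sees the couplings.

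**Our results.** We show that the improvement is impossible once the parameters may be an arbitrarily small power of $n$, unless discrete logarithms are easy. Our bounded-degree instances satisfy the condition of [11] with $C=1$ and $K,1/\beta\le n^\varepsilon$. Hence they mix in time $\tilde O(n^{1+\varepsilon})$, and local updates move the Gibbs distribution by only $O(n^{2\varepsilon})$ in transportation distance. Yet polynomial-time algorithms must change $n^{1/2-\varepsilon}$ spins after one fixed update. This holds with polynomial preprocessing and space, and even if the update is announced in advance. We also prove an upper bound with the same exponent $1/2$.

The instances are designed for the purpose, and their weights are rationals with up to $n^\varepsilon$ bits. We make no claim about constant $\beta$, $C$ and $K$.

We know of no earlier lower bound for dynamic sampling that survives both preprocessing and the existence of a cheap coupling. The closest lower bounds are those of [16], which count probes in local sampling without preprocessing. Their $\Omega(\sqrt n)$ bound at the uniqueness threshold comes from large influences, an obstruction that our instances do not present to a single update.

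Our theorem is also a hardness result for algorithmic transport in the sense of Beigi, Etesami, Mahmoody and Najafi [3]. Balakrishnan [2] asks for settings where some valid transport is computationally easier to find than an optimal one, and the theorem gives one for the Hamming cost. Circuits were encoded in MRFs to prove hardness in [7], and cryptography was used to hide nearby points in [13]. Cryptographic lower bounds for dynamic algorithms appear in [4], where the adversary is adaptive.

**Organization of the paper.** Section 2 defines the problem and Section 3 states the results. Section 4 gives an overview and Section 5 fixes conventions. Section 6 constructs the instances and their coupling, and Section 7 proves the lower bound. Section 8 contains the deferred analysis of the coupling, Section 9 proves the upper bound, and Section 10 lists open problems.

## 2 Dynamic Sampling Problem

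An instance $\mathcal I=(V,E,Q,\Phi)$ has $n=|V|$ variables, $q=|Q|$ spins, vertex functions $\phi_v$ and symmetric edge functions $\phi_e$, all with rational values. Its Gibbs distribution is $\mu_{\mathcal I}$, with support $\Omega_{\mathcal I}$. We write $H$ for the Hamming distance.

A *dynamic sampler with error $\delta$* preprocesses $\mathcal I$ and stores an explicit sample $X$ with $d_{TV}(X,\mu_{\mathcal I})\le\delta$. After an update to $\mathcal I'$, it edits $X$ into $X'$ with $d_{TV}(X',\mu_{\mathcal I'})\le\delta$. The *recourse* $\mathbb E\,H(X,X')$ is a lower bound on the expected number of spins written, and so on the update time up to a logarithmic factor.

A step of the *Gibbs sampler* resamples a uniformly random vertex given its neighbors. A *one-step local coupling* updates the same vertex in two copies, with a joint law that depends only on the two configurations of its neighborhood.

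**Condition 2.1** ([11, Condition 3.1]). There are a one-step local coupling $(X_t,Y_t)$ and a function $\rho:\Omega_{\mathcal I}^2\to[0,\mathrm{poly}(n)]$, zero on the diagonal and at least $1$ elsewhere, such that:

1. *(step-wise decay)* $\mathbb E[\rho(X_1,Y_1)\mid X_0,Y_0]\le(1-\beta/n)\,\rho(X_0,Y_0)$;
2. *(low distortion)* $H\le C\rho$;
3. *(Lipschitz)* $\rho$ is $K$-Lipschitz for the Hamming distance on pairs.

**Proposition 2.2** ([11, Lemmas 6.4 and 6.6]). Suppose that $\mathcal I$ and $\mathcal I'$ satisfy Condition 2.1 with the same coupling and parameters. With oracle access to the coupling, a sample with error $1/\mathrm{poly}(n)$ can be updated in expected $\tilde O(\Delta^2CK/\beta^2)$ operations.

Theorem 3.2 of [11] states the case $\beta=\Omega(1)$. The two lemmas hold for general $\beta$.

## 3 Main Results

### 3.1 The lower bound

A *key* of length $k$ is a triple $(p,g,y)$, where $p$ is a $k$-bit prime, $g$ generates $\mathbb Z_p^*$, and $y=g^x\bmod p$ with $0\le x\le p-2$. We call $x$ the *secret*. A quantity is *negligible* if it is $k^{-\omega(1)}$.

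**Assumption 3.1 (discrete logarithm).** There is a polynomial-time sampler of pairs $(p,g)$ such that, for uniform $x$, every randomized polynomial-time algorithm recovers $x$ from the key with negligible probability.

**Theorem 3.2 (hidden coupling).** For every $\varepsilon\in(0,1/4)$ there are constants $\Delta,q$ and a polynomial-time map from keys to pairs $(\mathcal I,\mathcal I')$ with the following properties, whenever the key length $k$ is a sufficiently large power of two.

The instances have $n=k^{\Theta(1)}$ variables, maximum degree at most $\Delta$, $q$ spins and positive edge functions. The instance $\mathcal I'$ is obtained from $\mathcal I$ by doubling one entry of one vertex function.

1. For every key, both instances satisfy Condition 2.1 with the same coupling and with $\beta\ge n^{-\varepsilon}$, $C=1$ and $K\le n^\varepsilon$. Given the secret, a step of the coupling can be sampled in expected time $n^{O(\varepsilon)}$.
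2. Suppose that Assumption 3.1 holds. Let an algorithm with expected polynomial running time map $(\mathcal I,\mathcal I')$ to a pair $(X,X')$ such that, for every key,
$$d_{TV}(X,\mu_{\mathcal I})\le n^{-\varepsilon},\qquad d_{TV}(X',\mu_{\mathcal I'})\le n^{-\varepsilon}.$$
Then $\mathbb E\,H(X,X')\ge n^{1/2-\varepsilon}$, except with negligible probability over the key.

Part 2 covers every dynamic sampler with polynomial preprocessing and update time. By Part 1 and Proposition 2.2, knowing the secret reduces the update time to $n^{O(\varepsilon)}$.

The small discrepancy is not special to the chosen update.

**Corollary 3.3.** Let $\mathcal I$ be as above. Let $\mathcal J$ differ from $\mathcal I$ at one vertex or edge, with $\emptyset\ne\Omega_{\mathcal J}\subseteq\Omega_{\mathcal I}$. Then $\mu_{\mathcal I}$ and $\mu_{\mathcal J}$ have a coupling with expected Hamming distance at most $2n^{2\varepsilon}$.

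*Proof.* We follow [11, Section 8.1]. Let $w$ be the minimum of $\mathbb E\rho$ over all couplings. Apply one step of the respective Gibbs samplers to a minimizing pair. The two samplers differ at no more than two vertices, so $w\le(1-\beta/n)w+2K/n$. Hence $w\le2K/\beta$, and $H\le\rho$ gives the claim. ∎

### 3.2 Optimality of the exponent

**Theorem 3.4.** Let $q$ be constant, and suppose that $\mathcal I$ satisfies item 1 of Condition 2.1. Let $\mathcal I'$ arise by multiplying the entries of one function by factors in $[1/2,2]$. There is an algorithm that, given $\mathcal I,\mathcal I',\beta,\delta$ and $X\sim\mu_{\mathcal I}$, outputs $X'$ with
$$d_{TV}(X',\mu_{\mathcal I'})\le\delta,\qquad \mathbb E\,H(X,X')=O(\sqrt{n/\beta}).$$
Its running time is polynomial in the input length, $1/\beta$ and $1/\delta$.

## 4 Technique Overview

Pedersen's commitment [17] to a bit $\alpha$ is $c=y^\alpha g^r$ for a random $r$. Whoever knows $x$ can flip $\alpha$ and keep $c$, by shifting $r$. Doing so reveals $x$, so an efficient algorithm that flips $\alpha$ must change $c$.

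We arrange commitments in a tree, with each $c$ influencing the bits committed at the next level. With the secret, a change is absorbed at once. Without it, the change spreads through every level. Three further ideas make this compatible with Condition 2.1.

*Reversible evaluation.* Each commitment is computed in a register that the Gibbs sampler writes and erases one step at a time, as in Bennett's Brownian computers [5]. The random bits are ordered so that the secret shift can be applied online, by a local rule.

*Weak broadcasting.* Copying $c$ to the next level would freeze the register. We instead send each bit of $c$ down Ising trees with $b$ leaves, below the Kesten–Stigum threshold, where trees relax quickly [6, 14]. Each leaf is barely biased. With enough trees, however, the sum of the leaves determines the bit, and reversing the sum takes at least about $\sqrt b$ changes. This is the source of the exponent $1/2$.

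*A statistic that is Lipschitz only for efficient algorithms.* Most registers are empty, and their bits can be flipped cheaply. We therefore weight each bit by the evidence, read from the next level, that it is committed. After $h$ levels we obtain a statistic whose mean responds to the update. It is $2b^{-h/2}$-Lipschitz on every typical pair of configurations that does not reveal $x$.

## 5 Preliminaries

Fix $\varepsilon$ and put $h=\lceil4/\varepsilon\rceil$. The length $k=2^\lambda$ is large in terms of $\varepsilon$. *With high probability* (w.h.p.) means with probability $1-2^{-\Omega(k)}$, uniformly over keys and initial states. We take union bounds over $\mathrm{poly}(k)$ such events without comment.

We run the Gibbs sampler in continuous time. Every vertex *rings* at rate one, and each ring carries two independent uniform *marks* $\xi,\xi'\in[0,1]$. An *update rule* computes the new spin from the marks and the neighboring spins, with the correct conditional law. Using the same rings and marks for all initial states gives a grand coupling. Any two of its copies form a one-step local coupling.

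We identify a bit $\alpha$ with the spin $(-1)^\alpha$.

## 6 The Hard Instances

### 6.1 Parameters

Let $S=\mathrm{poly}(k)$ be the length of the commitment stage defined below. Put $N_0=1$ and $\tau_0=k$. For $1\le j\le h$ put
$$R_j=400k^5N_{j-1}^2,\qquad L_j=R_j+S+kR_j,\qquad T_j=(L_j\tau_{j-1})^{14},$$
$$W_j=100T_j,\qquad N_j=W_j+L_j,\qquad \tau_j=2kT_j.$$
Let $T=(h+2)\tau_h$. There is an integer $c_*$, depending only on $h$, such that $T$, $N_h$ and $3L_h$ are at most $k^{c_*}$. Define
$$d=4^{c_*h},\qquad\theta=\frac1{4\sqrt d},\qquad b=d^\lambda=k^{2c_*h},\qquad\eta=2^{-4L_h}.$$
Thus $d$ and $\theta$ are constants, and $\theta^\lambda=1/(k^2\sqrt b)$.

### 6.2 Construction

**The program.** The program of height $j$ has an input bit $\alpha$ and $L_j$ steps. Each step is a fair *coin* or a *gate* that reads at most two earlier values. Each value is read at most three times. There are three stages.

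1. *Delay* ($R_j$ steps). The first step copies $\alpha$, and every other step copies its predecessor. Later stages obtain $\alpha$ only through the last copy.
2. *Commitment* ($S$ steps). The stage begins with the *seed segment*. For each $0\le i<k$ this contains the consecutive steps
$$e_{i,0},\ r_{i,0},\ e_{i,1},\ r_{i,1},\ \dots,\ r_{i,k-1},\ e_{i,k}.$$
Here the $r_{i,l}$ are coins, $e_{i,0}$ is a copy of $\alpha$, and $e_{i,l+1}=e_{i,l}\wedge r_{i,l}$. Put $r_i=\sum_l2^lr_{i,l}$. The remaining gates compute the binary digits $c_0,\dots,c_{k-1}$ of
$$c=y^\alpha g^{\sum_i2^ir_i}\bmod p.$$
3. *Output* ($kR_j$ steps). Each $c_i$ is copied $R_j$ times in a chain. These steps are the *outlets* of $c_i$.

**Registers.** A register of height $j$ has cells $z_1,\dots,z_L$, where $L=L_j$. The input $\alpha$ is held by a further vertex, the *port*.

A cell is either *blank* or *written*. A written coin holds a bit. A written gate holds a record of its input bits, and these determine its output. The port counts as written. There are two kinds of violation.

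- A *conflict* occurs when a written gate reads a written vertex and its record disagrees with that vertex's output. It has penalty $L+1$.
- A *gap at $m$* occurs when $z_m$ is written and $z_{m-1}$ is blank, for $2\le m\le L$. It has penalty $L+1-m$.

Each unit of penalty multiplies the weight by $\eta$. These are pairwise interactions. The vertex weight is $1/W_j$ for a written $z_1$, is $1/2$ for a written coin, and is $1$ otherwise.

A register is *legal* if it has no violation. It then holds a correct execution of the first $\ell$ steps, followed by blanks. We call $\ell\in\{0,\dots,L\}$ its *phase*.

**Gadgets.** A gadget of height $0$ is a single port. A gadget of height $j\ge1$ has a port and a register of height $j$, and each outlet is the root of its own complete $d$-ary tree of depth $\lambda$. The $b$ leaves of each tree are the ports of distinct gadgets of height $j-1$, the *children*, which are part of the gadget.

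Non-root tree vertices have spins $\pm1$. The spin of an outlet is $0$ if it is blank, and is given by its output bit otherwise. A tree edge with spins $\sigma,\sigma'$ has weight $1+\theta\sigma\sigma'$.

The *body* of a gadget consists of its port, its cells and its internal tree vertices. A body has at most $2L_hb$ vertices, and a gadget has at most $L_hb$ children.

The instance $\mathcal I$ is one gadget of height $h$, the *top* gadget. In $\mathcal I'$ the weight of spin $+1$ at the top port is doubled. We have $b^h\le n\le(3L_hb)^h$, and therefore
$$b^h\le n\le b^{h+1/2},\qquad b^4\le n^\varepsilon.\tag{1}$$

The maximum degree is at most $\Delta=d+7$, and each vertex has at most five values. To make the edge functions symmetric, color the graph properly with $\Delta+1$ colors and give each color its own five spins. A vertex gives weight zero to the spins it does not use, and unused edge entries equal $1$. Then $q=5(\Delta+1)$, and both instances have the same support $\Omega$, which is a product set.

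### 6.3 The Gibbs distribution

Let $\mu^\circ_{\mathcal I}$ and $\mu^\circ_{\mathcal I'}$ be the Gibbs distributions conditioned on all registers being legal.

**Lemma 6.1.** In both instances the conditioning event has probability at least $1-2^{-k}$. The conditional distribution is generated from the top down as follows.

- The top port has mean spin $0$ in $\mathcal I$ and $1/3$ in $\mathcal I'$.
- Given its port, a register of height $j$ takes each positive phase with probability $1/N_j$, and phase $0$ otherwise. It executes that many steps with fair coins.
- Given its parent's spin $\sigma$, a tree vertex has mean spin $\theta\sigma$.

*Proof.* For either value of the port, phase $0$ has weight $1$, and each positive phase has total weight $1/W_j$. The illegal contents of a register have total weight at most $5^{L_h}\eta\le2^{-L_h}$. Moreover $\sum_{\sigma'=\pm1}(1+\theta\sigma\sigma')=2$ for every $\sigma$. Summing from the leaves upward gives the stated factorization. It also shows that the total weight is at most $(1+2^{-L_h})^n$ times the legal weight. ∎

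### 6.4 The hidden coupling

Write $x=\sum_{i<k}2^ix_i$ in binary. Given the neighbors of a vertex, call one of its values *cheap* if it minimizes the total penalty. The other values have conditional probability $\zeta=O(W_h\eta)\le2^{-k}$.

The update rule selects the non-cheap class if $\xi'<\zeta$, and the cheap class otherwise. It then applies the inverse distribution function within that class to $\xi$, listing the values in a fixed order with blank first. There is one exception:

> At the coin $r_{i,l}$, the order of the two bits is reversed when $x_i=1$ and the preceding cell $e_{i,l}$ has output $1$.

This is a local rule, used for both instances. It involves a constant number of rationals with $O(L_h)$ bits. The next two lemmas hold for both instances and are proved in Section 8.

**Lemma 6.2 (coalescence).** Any two copies agree at time $T$ w.h.p.

**Lemma 6.3 (confinement).** If two copies initially differ at one vertex, then w.h.p. they differ at no more than $k^{4c_*}b^3$ vertices at all times up to $T$.

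*Proof of Theorem 3.2, Part 1.* We build a metric from the coupled process, in the spirit of [8]. Put $\beta=1/T$ and
$$\rho(\sigma,\sigma')=\int_0^\infty e^{\beta t}\,\mathbb E[H(X_t,Y_t)\mid X_0=\sigma,Y_0=\sigma']\,dt.$$

Let $\delta_0=2^{-\Omega(k)}$ bound the failure probabilities in the two lemmas. For $t\ge iT$ we have $\mathbb E H(X_t,Y_t)\le n\delta_0^i$, so $\rho\le3Tn$. A disagreement persists until its vertex rings, so $\rho\ge H$.

If $H(\sigma,\sigma')=1$, Lemma 6.3 gives $\rho(\sigma,\sigma')\le3Tk^{4c_*}b^3\le b^4$. Since the coupling is a grand coupling, $\rho$ obeys the triangle inequality. Since $\Omega$ is a product set, it follows that $\rho$ is $b^4$-Lipschitz.

Let $\mathcal G$ be the generator of the pair process. Integration by parts gives $\mathcal G\rho=-H-\beta\rho\le-\beta\rho$. One discrete step has transition operator $I+\mathcal G/n$, which proves step-wise decay. Finally, $T\le b^4\le n^\varepsilon$ by (1). ∎

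## 7 The Lower Bound

### 7.1 Traces

Define $s_{i,l}=r_{i,l}\oplus(x_i\wedge e_{i,l})$ and $s_i=\sum_l2^ls_{i,l}$. The bit $x_i\wedge e_{i,l}$ is the carry into position $l$ when $\alpha x_i$ is added to $r_i$. Hence $s_i=(r_i+\alpha x_i)\bmod2^k$. A wrap-around forces $s_i=0$, so
$$c=c^*(s):=g^{\sum_i2^is_i}\bmod p\qquad\text{whenever all }s_i\ne0.\tag{2}$$

The *trace* of a legal register consists of its phase and the bits $s_{i,l}$ at its written coins. The trace and the port determine the register. For either value of the port, fair coins give fair bits $s_{i,l}$.

### 7.2 The statistic

Let $a_u\in\{\pm1\}$ be the port spin of a gadget $u$. We define $\psi_u\in[0,1]$ recursively, and put $F_u=a_u\psi_u$.

At height $0$ let $\psi_u=1$. At height $j\ge1$, let $\mathcal C_{u,i}$ be the set of $R_jb$ children below the outlets of $c_i$. Put
$$m_{u,i}=\frac1{\sqrt b}\sum_{v\in\mathcal C_{u,i}}F_v,\qquad\gamma_j=4\sqrt{kR_j}=80k^3N_{j-1},$$
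$$\psi_u=\min\Big\{1,\ \big(\min_i|m_{u,i}|-\gamma_j\big)_+\Big\}.$$
Write $F$ for the statistic of the top gadget.

Under $\mu^\circ$, let $\kappa_j^\pm=\mathbb E[\psi_u\mid a_u=\pm1]$ for a gadget of height $j$, and let $\kappa_j=(\kappa_j^++\kappa_j^-)/2$. These numbers are the same in both instances.

Let $o_{u,i}$ be the sum of the spins of the outlets of $c_i$ in $u$. A configuration is *typical* if all its registers are legal and
$$|m_{u,i}-\kappa_{j-1}o_{u,i}/k^2|\le\gamma_j\tag{3}$$
for every gadget $u$ of height $j\ge1$ and every $i$.

**Lemma 7.1.** A Gibbs sample of either instance is typical w.h.p. Moreover,
$$\mathbb E_{\mu^\circ_{\mathcal I'}}F-\mathbb E_{\mu^\circ_{\mathcal I}}F\ge\frac1{6N_h}.$$

*Proof.* Couple the two values of a port by giving the register the same trace. By (2), the outlets agree except with probability $k2^{-k}$. Thus $|\kappa_j^+-\kappa_j^-|\le k2^{-k}$. We also have
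$$\mathbb E[F_u\mid a_u]=\kappa_ja_u+\tfrac12(\kappa_j^+-\kappa_j^-).\tag{4}$$

Condition on the register of a gadget $u$ of height $j$. A leaf has mean $\theta^\lambda$ times the spin of its outlet. By (4), the mean of $m_{u,i}$ is therefore within $R_j\sqrt b\,k2^{-k}\le1$ of $\kappa_{j-1}o_{u,i}/k^2$.

Reveal the tree spins from the top down, and then the values $F_v$. A spin at depth $l$ changes the conditional mean of $m_{u,i}$ by at most $2(d\theta)^{\lambda-l}/\sqrt b$. A value $F_v$ changes it by at most $1/\sqrt b$. For one tree, the squares of these bounds sum to at most
$$4\sum_{l=1}^\lambda16^{-(\lambda-l)}+1\le6.$$
By Azuma's inequality, (3) fails with conditional probability at most $2\exp(-(\gamma_j-1)^2/(12R_j))\le2e^{-k}$. Together with Lemma 6.1, this proves the first claim.

We next show by induction that $\kappa_j\ge1/(2N_j)$. We have $\kappa_0=1$. With probability $1/N_j$ the phase is $L_j$, and then for every $i$,
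$$\kappa_{j-1}|o_{u,i}|/k^2\ge200k^3N_{j-1}\ge2\gamma_j+1.$$
In that case (3) implies $\psi_u=1$. So $\kappa_j\ge(1-2ke^{-k})/N_j\ge1/(2N_j)$. By (4), the difference of the two means of $F$ is $\kappa_h/3$. ∎

Two legal configurations *collide* if some gadget has different port bits in them, has completed the commitment stage in both, and has the same value $c$ in both. A collision gives $yg^r=g^{r'}$ for known integers $r,r'$. It therefore reveals $x=(r'-r)\bmod(p-1)$.

**Lemma 7.2.** If $X,X'$ are typical and do not collide, then
$$|F(X)-F(X')|\le2b^{-h/2}H(X,X').$$

*Proof.* Primes refer to $X'$. We claim that every gadget $u$ of height $j\ge1$ satisfies
$$|F_u-F'_u|\le\max_i|m_{u,i}-m'_{u,i}|.$$

If $a_u=a'_u$ or $\psi_u\psi'_u=0$, the left side equals $|\psi_u-\psi'_u|$. The claim then follows because $\psi_u$ is $1$-Lipschitz in the maximum norm.

Otherwise the ports differ, and all $|m_{u,i}|$ and $|m'_{u,i}|$ exceed $\gamma_j$. By (3), every $o_{u,i}$ is nonzero and $m_{u,i}$ has sign $(-1)^{c_i}$. The same holds in $X'$. In particular both commitments are complete. There is no collision, so $c_i\ne c'_i$ for some $i$. For this $i$ we have $|m_{u,i}-m'_{u,i}|>2\gamma_j\ge2$, which proves the claim.

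Consequently $|F_u-F'_u|\le b^{-1/2}\sum_v|F_v-F'_v|$, summed over the children of $u$. Iterating down to height $0$ proves the lemma. ∎

*Proof of Theorem 3.2, Part 2.* Stop the algorithm after $2n$ times its expected running time bound, and search its output for a collision. This takes polynomial time. If the original algorithm collides with probability more than $1/n$ on some key, the search recovers the secret with probability at least $1/(2n)$. By Assumption 3.1, such keys have negligible probability.

Fix any other key. With probability at least $1-3n^{-\varepsilon}$, the outputs are typical and do not collide. Since $|F|\le1$, Lemmas 6.1 and 7.1 give
$$\mathbb EF(X')-\mathbb EF(X)\ge\frac1{6N_h}-5n^{-\varepsilon}.$$
By Lemma 7.2 and (1),
$$2b^{-h/2}\,\mathbb EH(X,X')\ge\frac1{6N_h}-11n^{-\varepsilon}\ge\frac1{12N_h}.$$
Using (1) again,
$$\mathbb EH(X,X')\ge\frac{b^{h/2}}{24N_h}\ge\frac{\sqrt n}{24k^{c_*}b^{1/4}}\ge\frac{\sqrt n}{b}\ge n^{1/2-\varepsilon}.\qquad∎$$

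## 8 Proofs for the Hidden Coupling

### 8.1 Legal registers and the ideal process

Call a ring a *fault* if $\xi'<2^{-k}$. W.h.p. there is no fault up to time $T$, and then every update chooses a cheap value.

**Lemma 8.1.** W.h.p., every register of height $j$ is legal throughout $[3L_j,T]$.

*Proof.* Assume there is no fault, and write $L=L_j$. A blank cell incurs penalty less than $L+1$, and a port can always avoid a conflict. So an update leaves no conflict at its vertex. W.h.p. every cell rings by time $k$, and afterwards there are no conflicts.

An update of $z_m$ leaves no gap at $m$, because that gap costs more than a gap at $m+1$. Suppose there are no conflicts and no gaps at positions up to $m$. A new gap at $m'\le m$ would require erasing $z_{m'-1}$ while $z_{m'}$ is written. This is not cheap, since the current value of $z_{m'-1}$ has penalty zero.

Successive rings of $z_2,\dots,z_L$ therefore make the register legal permanently. W.h.p. they take time at most $2L$. ∎

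Consider a legal register of phase $\ell$ in the absence of faults.

- The port is frozen if $\ell>0$. If $\ell=0$, its update ignores the register, and we call the update a *refresh*. At height $0$, every update of the port is a refresh.
- Only $z_\ell$ and $z_{\ell+1}$ can change. An earlier gate is fixed by its inputs, and an earlier coin is fixed by the gate that follows it. We call updates of these two cells *live*.
- After a live update, the new trace depends only on the old trace and $\xi$ and, at an outlet, on $c$ and the neighboring tree spins. At a coin this is the effect of the exception in Section 6.4, which orders the two bits by the value of $s_{i,l}$.
- A live update leaves $z_1$ written exactly when $\xi>W_j/(W_j+1)$. We call a ring of $z_1$ with such a mark an *opening*.

Suppose that all registers inside some gadget are legal at a fixed time. From that time on, call each gadget within it *reset* once its phase has been $0$. The *ideal process* uses the same rings and marks, ignores faults, and lets every reset gadget use $c^*(s)$ in place of $c$ at its outlets. Its state consists of the ports, traces, tree spins and reset flags. The *interior* of a gadget is all of its state except its own port.

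**Lemma 8.2.**

1. In the ideal process, the interior of a gadget is determined by the gadget's initial state and the marked rings of its vertices other than its port. If the gadget is initially reset, the initial value of its port is irrelevant.
2. W.h.p., the real and ideal processes coincide up to time $T$.

*Proof.* The port affects the interior only through $c$. Before the reset the port is frozen, and afterwards $c$ is replaced by a function of the trace. This proves the first claim.

By (2), the two processes coincide until there is a fault or a reset gadget holds a completely written number $s_i=0$. Observe the seed segment of a gadget at its successive live updates after the reset. The segment starts empty, its length evolves independently of its bits, and each newly drawn bit is fair. So after any fixed number of these updates, the written bits are uniform given the length. Some complete $s_i$ then vanishes with probability at most $k2^{-k}$. W.h.p. there are only $\mathrm{poly}(k)$ rings, and a union bound finishes the proof. ∎

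### 8.2 Confinement

*Proof of Lemma 6.3.* Let $\mathcal U$ consist of the gadget whose body contains the initial disagreement, together with its ancestors. We show that w.h.p. all disagreements stay in the bodies of the members of $\mathcal U$, their children and their grandchildren. These bodies contain at most $6(h+1)(L_hb)^3\le k^{4c_*}b^3$ vertices.

Let $u\notin\mathcal U$ be a child of a member of $\mathcal U$. We may assume that its height $j$ is at least $2$. The two copies initially agree on all of $u$.

A disagreement can pass the delay stage of $u$ only through successive rings of $z_1,\dots,z_{R_j}$. W.h.p. these take longer than $R_j/10\ge3L_{j-1}$. So at time $3L_{j-1}$, every child $v$ of $u$ has the same state in both copies. By Lemma 8.1, all registers in $v$ are then legal. By Lemma 8.2, the two interiors of $v$ agree from then until time $T$. Within $v$, the copies can thus differ only at its port and its own cells. ∎

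### 8.3 Relaxation of the trees

Fix a gadget of positive height. Call a time interval *complete* if, during it, every internal vertex of the gadget's trees rings and every leaf is refreshed.

**Lemma 8.3.** Update two copies of the tree spins according to the same deterministic schedule, with the same marks and the same outlet spins. The outlet spins may depend on the past. After $k$ disjoint complete intervals, the copies agree except with probability $n^22^{-k}$.

*Proof.* We use a weighted Dobrushin argument, as in [14]. Changing one neighbor changes a conditional spin probability by at most $\theta$. Put
$$D=\max_v\,d^{\,\mathrm{depth}(v)/2}\Pr[\text{the copies differ at }v].$$
Just after an update of $v$, its term in this maximum is at most $\theta(\sqrt d+d/\sqrt d)D=D/2$. So $D$ never increases, and it halves over each complete interval. Initially $D\le\sqrt b\le n$. A union bound over the vertices gives the claim. ∎

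### 8.4 Emptying a register

The next lemma is the main estimate. Its time bounds do not depend on the number $b$ of leaves, which is why $b$ could be chosen last.

**Lemma 8.4.** In the ideal process, from any state, a gadget of height $j$ satisfies the following.

1. Its port is refreshed within time $\tau_j$ with probability at least $1-2^{-k}$.
2. If $j\ge1$, its phase reaches $0$ within time $T_j$ with probability at least $9/10$.

*Proof.* Item 1 is immediate for $j=0$. For $j\ge1$ it follows from item 2. Indeed, after phase $0$ is reached, with probability at least $0.98$ the next $T_j$ time units contain a ring of the port and no opening. So each period of length $2T_j$ contains a refresh with probability at least $1/2$, and $\tau_j$ consists of $k$ such periods.

It remains to derive item 2 at height $j$ from item 1 at height $j-1$. Write $L=L_j$, $\tau=\tau_{j-1}$ and $\Lambda=L\tau$. Divide time into *epochs* of length $k\tau$.

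**The environment.** Condition on all ring times in the gadget, on the marks in the interiors of its children, and on the marks at $z_1$. By Lemma 8.2, this fixes the refresh times of the children. The marks at the other cells and at the tree vertices, including the leaves, remain independent and uniform.

Call this environment *good* if $[0,T_j]$ contains no opening and every epoch within $[0,T_j]$ satisfies:

- (a) every cell rings, and each of the epoch's $k$ subintervals of length $\tau$ is complete;
- (b) every time-ordered sequence of rings, with consecutive rings at equal or adjacent vertices, has fewer than $k^2\tau$ terms.

An opening occurs with probability at most $T_j/W_j=1/100$. Property (a) holds w.h.p. by induction. Property (b) fails in a given epoch with probability at most $n((\Delta+1)k\tau)^{m}/m!\le n2^{-m}$, where $m=k^2\tau$. So the environment is good with probability at least $0.98$. Fix a good one.

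**The killed chain.** Kill the process when the phase reaches $0$. Until then the outlet spins are a fixed function of the trace $\omega$. Let $\sigma$ denote the spins of the non-root tree vertices, and let $\nu_\omega$ be their law in Lemma 6.1 given these outlet spins. Let $w(\omega)=2^{-i}$, where $i$ is the number of written coins. On states of positive phase define
$$\pi(\omega,\sigma)=w(\omega)\,\nu_\omega(\sigma).$$
This measure has total mass $L$. All norms below are in $L^2(\pi)$.

Each update acts on densities with respect to $\pi$ as an orthogonal projection:

- A tree update is the conditional expectation given all other coordinates.
- For $m\ge2$, the update $A_m$ of $z_m$ averages, for fixed $\sigma$, over a trace of phase $m-1$ and its one-step extensions. It fixes all other states.
- Since there is no opening, the update $A_1$ of $z_1$ is multiplication by $\mathbf 1[\ell>1]$.

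Let $B$ be the conditional expectation given $\omega$.

**Step 1: a Poincaré inequality.** We claim that for every $f$,
$$\|f\|\le5L^{3/2}\max\Big\{\|f-Bf\|,\ \max_m\|f-A_mf\|\Big\}.\tag{5}$$

Put $\bar f=Bf$, and extend it by $0$ to the empty trace. Let $\omega^-$ denote $\omega$ with its last step erased. Then
$$\|\bar f-A_m\bar f\|^2\ge\frac14\sum_{\omega\text{ of phase }m}w(\omega)\big(\bar f(\omega)-\bar f(\omega^-)\big)^2.\tag{6}$$

For $m=1$ this holds with constant $1$. For a coin, or a gate other than an outlet, the variance formula on three or two points gives constant $1/2$.

For an outlet the constant is $\mathbb E_{\nu_{\omega^-}}[\Gamma/(1+\Gamma)]$, where $\Gamma=\nu_\omega/\nu_{\omega^-}$. Under $\nu_{\omega^-}$, the ratio $\Gamma$ is a product of $d$ independent factors, each uniform on $\{1-\theta,1+\theta\}$. Hence $\mathbb E\Gamma=1$ and $\mathbb E\Gamma^2=(1+\theta^2)^d\le2$. By Cauchy–Schwarz,
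$$\mathbb E\frac\Gamma{1+\Gamma}\ge\frac{(\mathbb E\Gamma)^2}{\mathbb E[\Gamma(1+\Gamma)]}\ge\frac13.$$
This proves (6).

Let $\omega_0,\dots,\omega_L$ be the prefixes of a uniformly random full trace. Telescoping and (6) give
$$\|\bar f\|^2=\sum_m\mathbb E\bar f(\omega_m)^2\le L^2\sum_m\mathbb E\big(\bar f(\omega_m)-\bar f(\omega_{m-1})\big)^2\le4L^2\sum_m\|\bar f-A_m\bar f\|^2.$$
Since $\|\bar f-A_m\bar f\|\le\|f-A_mf\|+\|f-Bf\|$, inequality (5) follows.

**Step 2: contraction in one epoch.** By (b), an epoch has at most $Lk^2\tau$ cell updates. These split the tree updates into stretches. Within a stretch, label each tree update by the length of the longest sequence of tree updates as in (b) that ends with it. Updates with equal labels commute, and sorting by label does not change the product.

The epoch is thus a product of $M$ orthogonal projections $P_1,\dots,P_M$, each a cell update or a layer of tree updates, where
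$$M\le(Lk^2\tau+1)(k^2\tau+1)\le\Lambda^2.$$

We use a telescoping argument of the kind associated with the detectability lemma [1]. Put $f_0=f$, $f_i=P_if_{i-1}$, and
$$\mathcal E=\|f\|^2-\|f_M\|^2=\sum_i\|f_i-f_{i-1}\|^2.$$
Since $f_i$ lies in the range of $P_i$,
$$\|f-P_if\|\le\|f-f_i\|\le\sqrt{M\mathcal E}.$$
By (a), this bounds every $\|f-A_mf\|$. If $U$ is the product of the tree layers alone, it also gives $\|f-Uf\|\le M\sqrt{M\mathcal E}$.

The adjoint $U^*$ is the Markov operator of the epoch's tree updates with $\omega$ frozen. By Lemma 8.3, $U^*-B$ has norm at most $2n^22^{-k}$ on $L^\infty$. Its norm on $L^1(\pi)$ is at most $2$. Riesz–Thorin interpolation gives $\|U-B\|\le1/2$. As $Uf-Bf=(U-B)(f-Bf)$, we obtain
$$\|f-Bf\|\le2\|f-Uf\|\le2M\sqrt{M\mathcal E}.$$

Now (5) yields $\|f\|^2\le100L^3M^3\mathcal E\le\Lambda^{10}\mathcal E$. Every epoch therefore multiplies $\|f\|^2$ by at most $1-\Lambda^{-10}$.

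**Step 3: a warm start.** During the first epoch, run auxiliary tree spins $\tilde\sigma$ with the same schedule, marks and outlets as $\sigma$. Start them from the law $\nu_\emptyset$ for blank outlets. By Lemma 8.3, $\tilde\sigma=\sigma$ at the end of the epoch, except with probability $n^22^{-k}$.

With blank outlets, the law of $\tilde\sigma$ would remain $\nu_\emptyset$. The actual outlets affect only the updates at depth one, of which there are at most $dLk^2\tau$. They multiply the probability of each outcome of such an update by at most $(1+\theta)/(1-\theta)\le2$. So the final law of $\tilde\sigma$ is pointwise at most $2^{dLk^2\tau}\nu_\emptyset$.

We also have $\nu_\emptyset\le2^{dL}\nu_\omega$ and $w(\omega)\ge2^{-L}$. After discarding the event $\tilde\sigma\ne\sigma$, the killed chain therefore has a density $f$ with
$$\|f\|\le\sqrt L\,2^{dLk^2\tau+dL+L}\le e^{\Lambda^2}.$$

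After $\Lambda^{13}$ further epochs, Step 2 gives $\|f\|^2\le e^{2\Lambda^2-\Lambda^3}$. The surviving mass is then at most $\sqrt L\|f\|=o(1)$. The elapsed time is $(\Lambda^{13}+1)k\tau\le T_j$. So phase $0$ is reached with probability at least $0.98-o(1)$, which proves item 2. ∎

### 8.5 Coalescence

*Proof of Lemma 6.2.* By Lemmas 8.1 and 8.2, we may assume that both copies follow the ideal process from time $3L_h$. Call a gadget *synchronized* if it is reset in both copies and its two interiors agree. Gadgets of height $0$ count as synchronized. By Lemma 8.2, a synchronized gadget remains so.

Suppose that all children of a gadget $u$ of height $j$ are synchronized. Their ports are then refreshed at the same times in both copies. Consider a period of length $2T_j$.

- By Lemma 8.4, each copy reaches phase $0$ in the first half, except with probability $1/10$.
- The period contains no opening, except with probability $1/50$.
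- W.h.p. the second half contains $k$ disjoint complete intervals, again by Lemma 8.4.

On these events both registers are empty throughout the second half, and Lemma 8.3 makes the tree spins agree w.h.p. So $u$ becomes synchronized with probability at least $1/2$ in each period, and hence w.h.p. within time $\tau_j$.

By induction, the top gadget is synchronized w.h.p. by time $3L_h+\tau_1+\dots+\tau_h$. Within a further time $\tau_h$ its port is refreshed w.h.p., with the same outcome in both copies. The total time is at most $T$. ∎

## 9 Proof for the Upper Bound

*Proof of Theorem 3.4.* We use a discrete form of the flow construction of Dacorogna and Moser [9].

Let $\mu=\mu_{\mathcal I}$ and $\varphi=\mu_{\mathcal I'}/\mu$. Then $1/4\le\varphi\le4$ and $\mathrm{Var}_\mu\varphi\le3$. Let $\mathcal L$ be the generator of the continuous-time Gibbs sampler of $\mathcal I$. Step-wise decay bounds the total variation distance at time $t$ by $\mathrm{poly}(n)e^{-\beta t}$, so the spectral gap is at least $\beta$. Define
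$$\chi=\int_0^\infty e^{t\mathcal L}(\varphi-1)\,dt,\qquad\text{so that}\qquad-\mathcal L\chi=\varphi-1.$$

Start at $X$, and for $t\in[0,1]$ jump from $\sigma$ to $\sigma'\ne\sigma$ at rate
$$\frac{\mathcal L(\sigma,\sigma')\,(\chi(\sigma')-\chi(\sigma))_+}{1+t(\varphi(\sigma)-1)}.$$
Under the measure $\mu_t=(1+t(\varphi-1))\mu$, reversibility shows that the net flow into $\sigma$ is $-\mu(\sigma)\mathcal L\chi(\sigma)=\partial_t\mu_t(\sigma)$. So $\mu_t$ is the law at time $t$, and $\mu_1=\mu_{\mathcal I'}$.

Each jump changes one spin. By Cauchy–Schwarz and the spectral gap, the expected number of jumps is
$$\frac12\sum_{\sigma\ne\sigma'}\mu(\sigma)\mathcal L(\sigma,\sigma')|\chi(\sigma')-\chi(\sigma)|\le\sqrt{\frac n2\,\langle\chi,\varphi-1\rangle_\mu}\le\sqrt{\frac{3n}{2\beta}}.$$

It remains to simulate this process. The function $\varphi$ is known up to its normalization, which can be estimated by Gibbs sampling. To estimate $\chi(\sigma)$, truncate the integral at time $O(\beta^{-1}\log(n/(\beta\delta)))$ and average over runs started from $\sigma$. This gives any inverse-polynomial additive accuracy in polynomial time, with exponentially small failure probability.

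There are at most $nq$ possible jumps from a state, and their rates are polynomially bounded. Thin a Poisson clock using the estimated rates. With a sufficiently small inverse-polynomial error, the simulation agrees with the exact process except with probability $\min\{\delta,1/n\}$. This adds at most $1$ to the expected recourse. ∎

## 10 Conclusion and Open Problems

Under the discrete logarithm assumption, the oracle for the coupling in dynamic Gibbs sampling cannot be removed while keeping a cost polynomial in $\Delta$, $C$, $K$, $1/\beta$ and $\log n$. On our instances, the existence of the coupling lets an efficient algorithm change essentially no fewer spins than the spectral gap alone permits.

Three questions remain.

1. Our parameters $K$ and $1/\beta$ are small powers of $n$. Does a polynomial lower bound persist when they are polylogarithmic, or when $\beta$ is constant?
2. Theorem 3.4 bounds the recourse of bounded updates. Can the lower bound exceed $\sqrt n$ for the update time, or for the recourse of unbounded updates?
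3. We use the algebra of discrete logarithms to apply the secret shift online. Do one-way functions suffice?
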